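# Semi-supervised Vector-valued Learning with Symmetric Losses: Minimax Rates for Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-valued learning includes multi-class and multi-label prediction, where the number of outputs $K$ may exceed the number of labeled examples $n$. For losses that are only Lipschitz in the Euclidean norm, known guarantees either grow like $\sqrt K$ or require exponentially many examples. We show that this changes when the loss does not depend on the order in which the labels are listed. For such losses we determine the minimax excess risk, up to logarithmic factors, of kernel predictors in the unit ball of any unitarily invariant norm. We treat both the agnostic and the realizable case, without convexity or smoothness. The agnostic rate is $\min\{K,n\}^{1/4}/\sqrt n$ for the trace norm and $\min\{n^{-1/4},K^{1/8}n^{-3/8},\sqrt{K/n}\}$ for the Frobenius norm. For the Schatten $p$-norm and $K\ge n$, it is $n^{-1/\max\{4,p+1\}}$. Empirical risk minimization attains these rates. The lower bounds hold for every learner and every amount of unlabeled data.

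## 1. Introduction

A vector-valued predictor assigns $K$ scores to each input. The main examples are multi-class classification and multi-label learning, and in both $K$ can be very large.

Algorithms for these tasks usually fit a predictor $h(x)=W^\top\phi(x)$ while constraining the singular values of $W$. The Frobenius norm gives multi-class support vector machines, and the trace norm gives low-rank models [4, 6].

The theory has to explain how much data such predictors need. Li, Liu and Wang [1] posed this question under a deliberately weak condition: the loss is bounded and Lipschitz in the Euclidean norm. They sought a bound governed by the singular values of $W$, free of $K$, and improved by $u$ unlabeled examples. For the trace-norm ball they stated the rate $O(1/\sqrt{n+u}+1/n)$.

Under that condition alone, the worst-case rate is $\min\{1,\sqrt{K/n}\}$ (Remark 2). The losses responsible for it treat different classes differently. Standard losses are unchanged when scores and labels are reordered together. We solve the problem of [1] for losses with this symmetry.

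**Upper bounds.** For the trace and Frobenius balls, $\widetilde O(\varepsilon^{-4})$ labeled examples suffice for every symmetric Lipschitz loss, with $K$ appearing only in logarithms. This follows from a localized entropy bound for sorted outputs, which also applies to nonlinear classes.

**Matching lower bounds.** For every unitarily invariant norm, one explicit function of the admissible singular values determines both the agnostic and the realizable minimax rate. In particular, the exponent 4 is optimal, and unlabeled data do not change the worst-case rates.

Section 2 reviews related work and Section 3 gives the setting. Section 4 states the results, Section 5 compares them with earlier bounds, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

### 2.1. Multi-class Classification and Multi-label Learning

The vector-contraction inequality [2, 3] gives $O(\sqrt{K/n})$ on the Frobenius ball for Euclidean Lipschitz losses. Lipschitz continuity in the sup norm permits logarithmic dependence on $K$ [4, 5], but the sup-norm constant can be $\sqrt K$ times the Euclidean one. Trace norms and tail sums of singular values were studied for multi-label learning in [6, 7].

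### 2.2. Lipschitz Functions of Linear Maps

Vardi, Shamir and Srebro [8] and Daniely and Granot [9] obtained sample complexity $\widetilde O(\varepsilon^{-2})$ when the nonlinearity acts on each coordinate separately. Daniely and Granot also showed that a general Lipschitz nonlinearity can force linear dependence on the width. Magen and Shamir [10] proved that the dimension-free sample complexity for one arbitrary Lipschitz function of a Frobenius-bounded linear map is $\exp(\widetilde\Theta(\varepsilon^{-2}))$.

Schliserman and Koren [11] proved an $\widetilde\Omega(\sqrt{K/n})$ lower bound for empirical risk minimization (ERM) with convex losses on shifted balls. They noted that better dependence on $K$ therefore requires an additional assumption.

### 2.3. Origins of the Techniques

Our upper bound describes few outputs accurately and many outputs coarsely, as in [9] and in multilevel Monte Carlo [12]. We combine this with a form of the multiscale transport inequality [13, 14]. Fourth-root rates are familiar for empirical measures in quadratic Wasserstein distances, including the max-sliced distance [15]. Splitting $W$ along its spectrum follows [1, 7].

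In the lower bound, a loss is defined from well-separated outputs, as in [9, 10]. An index tells the loss which bit of a codeword to read, as in [11]. Sampling parities by their Fourier weights comes from Bruck and Smolensky [16].

The new steps are the localized entropy bound (Lemma 1) and a way to store the optimal number of bits in the *unordered* outputs of a linear map (Lemma 4).

## 3. Problem Setting and Preliminaries

Labels lie in $\{0,1\}^K$, and multi-class labels are the one-hot vectors. A learner receives $n$ independent examples from a distribution $\rho$ and $u$ independent inputs from its marginal. We allow $u=\infty$, meaning that the marginal is known.

### 3.1. The Vector-valued Learning Framework

Let $K\ge2$, and let $\phi$ map inputs into the unit ball of a Hilbert space. The hypothesis space is
$$\mathcal H=\{x\mapsto W^\top\phi(x):\ \|W\|\le1\}.$$
Here $\|\cdot\|$ is any unitarily invariant norm that agrees with the operator norm on rank-one matrices. Put
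$$\sigma_\theta=1/\|I_\theta\|,\qquad 1\le\theta\le K,$$
where $I_\theta$ has $\theta$ singular values equal to one and the rest zero. For the Schatten $p$-norm, $\sigma_\theta=\theta^{-1/p}$. Write $\tilde\lambda_\theta(W)$ for the $\theta$-th largest singular value. Monotonicity and the triangle inequality give
$$\tilde\lambda_\theta(W)\le\sigma_\theta\|W\|,\qquad \|W\|\le\frac{\|W\|_{\rm op}}{\sigma_{{\rm rank}(W)}},\qquad \sigma_\theta\le\lceil\theta'/\theta\rceil\,\sigma_{\theta'}.\tag{1}$$

The risk of a predictor is $\mathcal E(h)=\mathbb E\,\ell(h(x),y)$.

### 3.2. Notations and Assumptions

Let $\Lambda=\log(4nK)>2$. We write $A\lesssim B$ if $A\le C\Lambda^cB$ for universal constants $C,c$, and $A\approx B$ if also $B\lesssim A$. A permutation acts on vectors by $(\pi a)_{\pi(k)}=a_k$.

**Assumption 1 (Lipschitz continuity).** The loss takes values in $[0,1]$, and $|\ell(a,y)-\ell(a',y)|\le\|a-a'\|_2$.

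**Assumption 2 (Symmetry).** For every permutation $\pi$ of $[K]$, $\ell(\pi a,\pi y)=\ell(a,y)$.

The margin, ramp, cross-entropy, top-$k$, Hamming and ranking surrogates all satisfy Assumption 2. So do their rescaled and truncated versions.

**Definition 1 (Minimax excess risk).** Take $\phi$ to be the identity on the unit ball of $\ell_2$, and set
$$\mathfrak M(n,u)=\sup_\ell\ \inf_{\hat h}\ \sup_\rho\ \Big[\mathbb E\,\mathcal E(\hat h)-\inf_{h\in\mathcal H}\mathcal E(h)\Big].$$
The loss ranges over those satisfying Assumptions 1 and 2. The learner knows $\ell$, may randomize, and may output any function. We define $\mathfrak M_0(n,u)$ by restricting to *realizable* distributions, for which some $h\in\mathcal H$ has zero risk.

Our upper bounds hold for every feature map.

Fix a labeled sample of size $n'\le2n$. We identify a predictor with its $K\times n'$ matrix of values. For such a matrix $t$, let $t(i)$ be its $i$-th column and let $|t|=\max_i\|t(i)\|_2$. Define
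$$\Delta_y(a,a')=\min_{\pi:\,\pi y=y}\|a-\pi a'\|_2,\qquad \Delta(t,t')^2=\frac1{n'}\sum_i\Delta_{y_i}\big(t(i),t'(i)\big)^2 .$$
Then $\Delta$ is a pseudometric and $\Delta(t,t')\le|t-t'|$. Under Assumptions 1 and 2, it dominates the empirical $L_2$ distance between the corresponding losses. Covering numbers are denoted by $\mathcal N$, and empirical Rademacher complexity by $\widehat{\mathcal R}$.

**Definition 2 (Base class).** A class $\mathcal F$ of $[-1,1]$-valued functions has *complexity* $V\ge1$ if, on any $2n$ inputs and for every $\delta\in(0,1]$, it has a sup-norm $\delta$-cover of size at most $e^{V/\delta^2}$. Put
$$\mathcal F(B)=\Big\{(c_1f_1,\dots,c_Kf_K):\ f_k\in\mathcal F,\ \textstyle\sum_kc_k^2\le B^2\Big\}.$$

For $\mathcal F=\{\langle w,\phi(\cdot)\rangle:\|w\|\le1\}$, we have $V\lesssim1$ by fact (F1) of the appendix, and $\mathcal F(B)$ is the Frobenius ball of radius $B$.

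## 4. Theoretical Analysis

We first bound the entropy of general classes in the distance $\Delta$. We then treat norm balls and show that the resulting bound is attained.

### 4.1. General Bound for Symmetric Losses

**Lemma 1 (Localized entropy).** Let $\mathcal F$ have complexity $V$. Let $J\le2\Lambda$, $B_1,\dots,B_J>0$ and $g_1,\dots,g_J\in(0,1]$. Fix matrices $b_0,\dots,b_J$ with $|b_0|\le4\Lambda$, and put
$$T=\Big\{b_0+\sum_{j=1}^J(h_j-b_j):\ h_j\in\mathcal F(B_j),\ |h_j-b_j|\le g_j\Big\}.$$
For every $\varepsilon\in[n^{-1/2},1]$,
$$\log\mathcal N(T,\Delta,\varepsilon)\lesssim1+\frac V{\varepsilon^4}\sum_jB_j^2g_j .$$

The factor $g_j$ is the gain from localization. A component already known to accuracy $g_j$ is cheaper to describe up to a permutation of the outputs.

**Theorem 1 (Contraction for symmetric losses).** Let $\mathcal F$ have complexity $V$. Under Assumptions 1 and 2, every sample of size $n$ satisfies
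$$\widehat{\mathcal R}\big(\ell\circ\mathcal F(1)\big)\lesssim\min\Big\{\Big(\frac Vn\Big)^{1/4},\ K^{1/8}\Big(\frac Vn\Big)^{3/8},\ \Big(\frac{KV}n\Big)^{1/2}\Big\}.$$

**Remark 1.** The quantity $V$ concerns a single output and does not involve labels. Theorem 1 therefore applies to deep networks with a Frobenius-bounded last layer, with $\mathcal F$ the corresponding single-output networks.

### 4.2. Minimax Excess Risk for Norm Balls

**Definition 3 (Symmetric dimension).** For $0<\varepsilon\le1$, let
$$D(\varepsilon)=\max_{\theta\le K:\ \sigma_\theta\ge\varepsilon}\ \theta\cdot\min\left\{\frac{\sigma_\theta^3}{\varepsilon^4},\ \ K+\sigma_\theta^2\min\Big\{\frac\theta{\varepsilon^2},\frac{\theta^{1/3}}{\varepsilon^{8/3}}\Big\}\right\}.$$

Taking $\theta=1$ shows that $D(\varepsilon)\ge\varepsilon^{-2}$.

**Theorem 2 (Entropy of norm balls).** For every sample of size at most $2n$ and every $\varepsilon\in[n^{-1/2},1]$,
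$$\log\mathcal N(\mathcal H,\Delta,3\Lambda\varepsilon)\lesssim D(\varepsilon).$$

A single multi-class loss can exploit all of this entropy. In the next statement we write $y\in[K]$ for a one-hot label.

**Theorem 3 (Shattering).** In the setting of Definition 1, let $\varepsilon\in[n^{-1/2},1]$. There are inputs $x_1,\dots,x_N$, a number $\gamma\in(0,1]$, and a $[0,\gamma]$-valued loss satisfying Assumptions 1 and 2, such that:

1. $N\ge2$, $N\gtrsim D(\varepsilon)$ and $\gamma\gtrsim\varepsilon$;
2. for each $\omega\in\{1,2\}^N$, some $h_\omega\in\mathcal H$ has $\ell(h_\omega(x_i),\omega_i)=0$ for all $i$;
3. $\ell(a,1)+\ell(a,2)\ge\gamma$ for every $a\in\mathbb R^K$.

These two theorems give our main result.

**Theorem 4 (Minimax rates).** For every unitarily invariant norm normalized as above, and all $K\ge2$, $n\ge1$ and $0\le u\le\infty$,
$$\boxed{\ \mathfrak M(n,u)\approx\sup_{0<\varepsilon\le1}\varepsilon\min\Big\{1,\sqrt{\frac{D(\varepsilon)}n}\Big\},\qquad \mathfrak M_0(n,u)\approx\sup_{0<\varepsilon\le1}\varepsilon\min\Big\{1,\frac{D(\varepsilon)}n\Big\}.\ }$$
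Every empirical risk minimizer over $\mathcal H$ attains both upper bounds. The lower bounds already hold for multi-class labels.

### 4.3. Rates for Specific Norms

**Corollary 1.** The following hold for every $u$.

**1) Trace norm.**
$$\mathfrak M\approx\frac{\min\{K,n\}^{1/4}}{\sqrt n},\qquad \mathfrak M_0\approx\min\{n^{-1/4},K^{1/2}n^{-3/4}\}+n^{-1/2}.$$

**2) Frobenius norm.**
$$\mathfrak M\approx\mathfrak M_0\approx\begin{cases}n^{-1/4},&n\le K,\\ K^{1/8}n^{-3/8},&K\le n\le K^3,\\ \sqrt{K/n},&n\ge K^3.\end{cases}$$

**3) Operator norm.**
$$\mathfrak M\approx\mathfrak M_0\approx\min\{1,\ (K/n)^{1/4},\ K^{1/2}n^{-3/8},\ K/\sqrt n\}.$$

**4) Schatten $p$-norm, with $1\le p<\infty$ and $K\ge n$.**
$$\mathfrak M\approx\mathfrak M_0\approx n^{-1/\max\{4,\,p+1\}}.$$

Part 2 shows that all three terms of Theorem 1 are sharp. Part 4 shows that for $K\ge n$, all Schatten balls with $p\le3$ are equally hard up to logarithms.

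**Remark 2 (Symmetry is needed).** Without Assumption 2, the agnostic rate for the trace and Frobenius balls is of order $\min\{1,\sqrt{K/n}\}$. The upper bound is [2]. For the lower bound, use a single input. By (F5), unit vectors at mutual distance at least one can encode $\max\{1,\lfloor K/8\rfloor\}$ bits. Let each label specify a bit position and a bit value. Let the loss be the distance, truncated at one, to the vectors whose message agrees with the label. The lower-bound argument of Appendix A.6 then applies, with bit positions in place of inputs.

## 5. Comparisons with Related Work

### 5.1. General Vector-valued Functions

Table 1 gives the number of examples needed for accuracy $\varepsilon$ on the Frobenius ball.

**Table 1.** Sample complexity, with logarithmic factors suppressed.

| Reference | Condition on the nonlinearity | Examples |
|---|---|---|
| [2, 3] | Euclidean Lipschitz | $K\varepsilon^{-2}$ |
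| [10] | One Euclidean Lipschitz function, $K$ unrestricted | $\exp(\widetilde\Theta(\varepsilon^{-2}))$ |
| [4] | Sup-norm Lipschitz with constant $L_\infty$ | $L_\infty^2\varepsilon^{-2}$ |
| [8, 9] | Coordinatewise Lipschitz | $\varepsilon^{-2}$ |
| This paper | Euclidean Lipschitz and symmetric | $\min\{\varepsilon^{-4},K^{1/3}\varepsilon^{-8/3},K\varepsilon^{-2}\}$, tight |

Symmetry starts to help at $K=1/\varepsilon$. Beyond $K=\varepsilon^{-4}$, further outputs cost only logarithmic factors. Unlike the ERM lower bound of [11], our lower bounds apply to all learners.

### 5.2. Semi-supervised Learning

Corollary 1 shows that the rate $O(1/\sqrt{n+u}+1/n)$ stated in [1] cannot hold under the assumptions made there. For $K=n$ the optimal rate is $n^{-1/4}$ up to logarithms, even with a symmetric loss, realizable data and a known marginal.

Two steps of that argument are affected. Contraction compares complexities on the same sample, so it does not permit replacing $n$ by $n+u$. Also, the sum over the $K$ outputs cannot be dropped from the tail estimate. The proposal in [1] that the singular values of $W$ govern the rate does survive, in the form of Definition 3.

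## 6. Conclusion

We have determined the minimax rates of vector-valued learning with symmetric Lipschitz losses for every unitarily invariant norm. The results have three limitations. 1) The powers of $\log(nK)$ are not optimized. 2) The lower bounds concern a worst-case loss, which depends on $n$ and $K$ and is nonconvex. Particular losses or distributions may allow faster rates or benefit from unlabeled data. 3) We make no claim that ERM can be computed efficiently.

## Appendix A. Proofs

### A.1. Standard Tools

We use the following known facts, with the usual measurability conventions. In (F2)–(F4), the class takes values in $[0,1]$.

**(F1)** [17, Theorem 4] On $m$ points of a Hilbert unit ball, the linear functionals of norm at most one have a sup-norm $\delta$-cover of log-size at most $C\delta^{-2}\log(2m/\delta)$. For $\delta<m^{-1/2}$, use instead the trivial bound $m\log(3/\delta)$. Together these give $V\le C\Lambda$.

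**(F2)** (Dudley's bound; see [18].) For every $\alpha\in(0,1]$,
$$\widehat{\mathcal R}\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N_2(\tau)}\,d\tau .$$
The expected excess risk of ERM is at most twice the expected Rademacher complexity of the loss class.

**(F3)** [19] If the fat-shattering dimension at margin $\tau\le1$ is at most $k$, then on $m$ points $\log\mathcal N_\infty(4\tau)\le C(1+k)\log^2(2m/\tau)$.

**(F4)** (Double-sample bound; see [20].) Suppose $n\eta\ge8$, and the class has sup-norm $\tau$-covers of size $\mathcal N$ on all samples of size $2n$. The probability that some $f$ vanishes on $n$ independent points although $\Pr(f>2\tau)>\eta$ is at most $2\mathcal N2^{-n\eta/2}$.

**(F5)** (Gilbert–Varshamov.) The cube $\{\pm1\}^k$ contains at least $e^{k/8}$ points at mutual Hamming distance at least $k/4$.

**(F6)** [21, Theorem 4.4.5] An $R\times P$ matrix with independent centered entries in $[-1,1]$ has expected squared operator norm at most $C(R+P)$.

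We record one consequence of (F2). Suppose a class satisfies $\log\mathcal N(\cdot,\Delta,3\Lambda\varepsilon)\lesssim E(\varepsilon)$ on $[n^{-1/2},1]$, and let $r\ge n^{-1/2}$. Then for its loss class,
$$E(\varepsilon)\le nr^2/\varepsilon^2\ \text{ for all }\varepsilon\in(r,1]\quad\Longrightarrow\quad\widehat{\mathcal R}\lesssim r.\tag{2}$$
This is trivial if $3\Lambda r>1$. Otherwise take $\alpha=3\Lambda r$.

### A.2. Proof of Lemma 1

We need a code for single rows and a bound on $\Delta_y$ in terms of histograms.

**Lemma 2 (Row code).** Let $V'=V+\log(3K)$ and $\delta>0$. There is a set of words, with nonnegative lengths, satisfying
$$\sum_{\rm words}e^{-\rm length}\le1+1/K.$$
Each function $cf$, with $c\in\mathbb R$ and $f\in\mathcal F$, has a word of length at most $4V'c^2/\delta^2$ that determines it on the sample to within $\delta$.

**Proof.** Round $2c/\delta$ toward zero to an integer $m$. If $m=0$, use the empty word and the approximation zero. Otherwise, the word consists of $m$ and an approximation $\tilde f$ to $f$ from a $1/|m|$-cover of $\mathcal F$. Give it length $V'm^2$. Then $(m\delta/2)\tilde f$ is within $\delta$ of $cf$. The nonempty words contribute at most $2\sum_{m\ge1}(3K)^{-m^2}\le1/K$ to the sum. ∎

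Consequently,
$$\#\{\text{lists of }M\text{ words with total length at most }b\}\le e^{b}(1+1/K)^M\le e^{b+M/K}.\tag{3}$$

**Lemma 3 (Multiscale matching).** Let $a\in\mathbb R^K$. Let $z^0=0,z^1,\dots,z^S$ satisfy $\|z^s-a\|_\infty\le\eta2^{-s}$. Define the histograms
$$\mu^s(\beta,v,v')=\#\{k:\ y_k=\beta,\ z_k^{s-1}=v,\ z_k^s=v'\}.$$
Let $\bar\mu^s$ arise in the same way from a vector $\bar a$. Then
$$\Delta_y(a,\bar a)^2\le4K\eta^24^{-S}+72\eta^2\sum_{s=1}^S4^{-s}\|\mu^s-\bar\mu^s\|_1 .$$

**Proof.** Treat each $\beta\in\{0,1\}$ separately. For each $k$ with $y_k=\beta$, place a pair consisting of a red and a blue token at zero.

At step $s$, move exactly $\mu^s(\beta,v,v')$ red tokens and $\bar\mu^s(\beta,v,v')$ blue tokens from $v$ to $v'$. This is possible by induction, since after each step the red positions form the multiset $\{z_k^s:y_k=\beta\}$, and likewise for blue.

We are free to choose which tokens make each move, and we keep as many unbroken pairs together as possible. The number of unbroken pairs at $v$ is at most $\frac12\sum_{v'}(\mu^s+\bar\mu^s)(\beta,v,v')$. Up to $\sum_{v'}\min\{\mu^s,\bar\mu^s\}(\beta,v,v')$ pairs can move together. Summing over $\beta$ and $v$, at most $\frac12\|\mu^s-\bar\mu^s\|_1$ pairs break at step $s$.

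Finally, identify the red tokens at $v$ with the indices $k$ having $y_k=\beta$ and $z^S_k=v$, and move them to the values $a_k$. Do the same for blue. The original pairing now defines a permutation that fixes $y$.

A move at step $s$ has length at most $3\eta2^{-s}$, and the final move has length at most $\eta2^{-S}$. So a pair that breaks at step $s$ ends at distance at most $12\eta2^{-s}$. A pair that never breaks ends at distance at most $2\eta2^{-S}$. Summing the squared distances proves the claim. ∎

**Proof of Lemma 1.** Order the components so that $g_1\ge\dots\ge g_J$. For each $t\in T$, fix a representation $t=\sum_{j=0}^Jt_j$, with $t_0=b_0$ and $t_j=h_j-b_j$.

**First step: rounding.** Put $\delta_s=4\Lambda2^{-s}$. Let $S$ be the least integer with $9\Lambda\delta_S\le\varepsilon/(4\sqrt K)$, so that $S\le C\Lambda$. Define
$$\psi_\delta(v)=\delta\,{\rm sign}(v)\,\lfloor(|v|/\delta-1)_+\rfloor .$$
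If $|v-a|\le\delta$, then $|\psi_\delta(v)|\le|a|$ and $|\psi_\delta(v)-a|\le3\delta$.

For $j,s\ge1$, approximate each row of $h_j$ by its word at resolution $\delta_s$, subtract $b_j$, and apply $\psi_{\delta_s}$ entrywise. Call the result $t_j^s$. Put $t_0^s=\psi_{\delta_s}(b_0)$ for $s\ge1$, and $t_j^0=0$ for all $j$.

Each entry of $t_j^s$ lies in $\delta_s\mathbb Z$. It is within $3\delta_s$ of the corresponding entry of $t_j$, and is no larger in absolute value. Set $z^{s,j}=\sum_{l\le j}t_l^s$. Then $|z^{s,j}|\le6\Lambda$, and $z^{s,j}$ is entrywise within $9\Lambda\delta_s$ of $\sum_{l\le j}t_l$.

For a column $i$ and a level $s\ge1$, assign to row $k$ the *cells*
$$c(k,j)=\big(y_{ik},\ z^{s-1,j}_{ki},\ z^{s,j}_{ki}\big),\qquad0\le j\le J.$$
Let $\mu_i^s(t)=\sum_k\mathbf 1_{c(k,J)}$. Lemma 3, with $\eta=9\Lambda\delta_0$, gives
$$\Delta(t,t')^2\le\frac{\varepsilon^2}4+\frac{5832\Lambda^2}{n'}\sum_{i,s}\delta_s^2\,\|\mu_i^s(t)-\mu_i^s(t')\|_1 .\tag{4}$$

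**Second step: sampling rows.** Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$. They are shared by all $t\in T$. For a parameter $Q\ge1$, put
$$p_{s,j}=\min\{1,\ Q\delta_s^2g_j/\varepsilon^4\},\qquad I_{s,j}=\{k:U_k\le p_{s,j}\}.$$
Then $I_{s,1}\supseteq\dots\supseteq I_{s,J}$. An unbiased estimate of $\mu_i^s(t)$ is
$$\hat\mu_i^s(t)=\sum_k\mathbf 1_{c(k,0)}+\sum_{j=1}^J\frac1{p_{s,j}}\sum_{k\in I_{s,j}}\big(\mathbf 1_{c(k,j)}-\mathbf 1_{c(k,j-1)}\big).$$
Its first sum does not depend on $t$.

Fix $i,s,j$, and write $g=g_j$, $\delta=\delta_s$ and $p=p_{s,j}$. Say that row $k$ *moves* if $c(k,j)\ne c(k,j-1)$. A moving row has $|(t_j)_{ki}|\ge\delta$, so at most $g^2/\delta^2$ rows move.

Let $n_c$ count the moving rows whose old or new cell is $c$. Write the last coordinate of $c$ as $w_c\delta$, with $w_c\in\mathbb Z$. The bounds on column norms give
$$\sum_cn_c\le\frac{2g^2}{\delta^2},\qquad\sum_cn_cw_c^2\le\frac{72\Lambda^2}{\delta^2}.$$
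The last two coordinates of a cell lie in $\delta\mathbb Z$ and differ by at most $27\Lambda\delta$. Hence at most $C\Lambda$ cells share a value of $w_c$. By Cauchy–Schwarz,
$$\sum_c\sqrt{n_c}\le\Big(\sum_cn_c(1+g^2w_c^2)\Big)^{1/2}\Big(\sum_{w\in\mathbb Z}\frac{C\Lambda}{1+g^2w^2}\Big)^{1/2}\lesssim\frac g\delta\cdot\frac1{\sqrt g}=\frac{\sqrt g}\delta .$$

If $p=1$, the $j$-th term of the estimate is exact. Otherwise its variance in cell $c$ is at most $n_c/p$. Its expected $\ell_1$ error is therefore
$$\lesssim\frac{\sqrt g}{\delta\sqrt p}=\frac{\varepsilon^2}{\delta^2\sqrt Q}.$$
Define
$${\rm err}(t)=\frac1{n'}\sum_{i,s}\delta_s^2\,\|\hat\mu_i^s(t)-\mu_i^s(t)\|_1 .$$
Summing over $s$ and $j$ gives $\mathbb E\,{\rm err}(t)\lesssim\varepsilon^2/\sqrt Q$. We can thus choose $Q\lesssim1$ such that $\mathbb E\,{\rm err}(t)\le\varepsilon^2/(10^5\Lambda^2)$ for every $t$.

**Third step: counting.** The *code* of $t$ lists, for every $s,j\ge1$ and $k\in I_{s,j}$, the words of row $k$ of $h_j$ at resolutions $\delta_s$ and $\delta_{s-1}$. Because the sets $I_{s,j}$ are nested, the code determines all the estimates $\hat\mu_i^s(t)$.

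The number of words in the code is the same for all $t$, and is at most $2SJK$. The expected total length is at most
$$\sum_{s,j}p_{s,j}\frac{8V'B_j^2}{\delta_s^2}\le\frac{8SQV'}{\varepsilon^4}\sum_jB_j^2g_j=:b.$$
Call $t$ *good* if its code has length at most $4b$ and ${\rm err}(t)\le4\varepsilon^2/(10^5\Lambda^2)$. By Markov's inequality, each $t$ is good with probability at least $1/2$. By (4), two good elements with the same code are at distance less than $\varepsilon$.

Let $T_0\subseteq T$ be finite and $\varepsilon$-separated. For some value of $U$, at least half of its elements are good, and these have distinct codes. By (3), $T_0$ has at most $2e^{4b+2SJ}$ elements. A maximal separated set is a cover, which proves the lemma. ∎

### A.3. Proof of Theorem 1

Put
$$\Psi(\varepsilon)=\min\{\varepsilon^{-4},\ K^{1/3}\varepsilon^{-8/3},\ K\varepsilon^{-2}\}.$$
We show that $\log\mathcal N(\mathcal F(1),\Delta,\varepsilon)\lesssim V\Psi(\varepsilon)$ for $\varepsilon\in[n^{-1/2},1]$.

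If $K\varepsilon^4\ge1$, apply Lemma 1 with $J=1$, $b_0=b_1=0$ and $B_1=g_1=1$.

Otherwise let $g=\max\{\varepsilon,(K\varepsilon^4)^{1/3}\}\le1$, so that $\Psi(\varepsilon)=K/g^2$. Code every row at resolution $g/\sqrt K$. By (3), this gives a $g$-cover in the norm $|\cdot|$ of log-size $\lesssim VK/g^2$. If $g=\varepsilon$, we are done. If not, apply Lemma 1 to each ball of this cover, with $b_0=b_1$ its center and $g_1=g$. The additional entropy is $\lesssim Vg/\varepsilon^4=VK/g^2$.

The minimum in Theorem 1 is the solution $r$ of $V\Psi(r)=n$, and $r\ge n^{-1/2}$. Since $\varepsilon^2\Psi(\varepsilon)$ is nonincreasing, (2) applies. ∎

### A.4. Proof of Theorem 2

For $\theta$ with $\sigma_\theta\ge\varepsilon$, put $g_\theta=\max\{\varepsilon,(\theta\varepsilon^4)^{1/3}\}$. Call $\theta$ *light* if $\sigma_\theta^3\le K\varepsilon^4$, and *heavy* otherwise. A heavy $\theta$ satisfies $g_\theta\le\sigma_\theta$, since $\theta\le K$. It also satisfies $\theta/g_\theta^2\le g_\theta/\varepsilon^4\le\sigma_\theta/\varepsilon^4$. Hence, up to a factor of two, the $\theta$-th term of $D(\varepsilon)$ is
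$$D_\theta=\begin{cases}\theta\sigma_\theta^3/\varepsilon^4,&\theta\text{ light},\\ \theta K+\theta^2\sigma_\theta^2/g_\theta^2,&\theta\text{ heavy}.\end{cases}\tag{5}$$

Let $\mathcal F$ be the linear base class. Write $h\in\mathcal H$ through its singular value decomposition:
$$h(x)=\sum_l\tilde\lambda_l\langle v_l,\phi(x)\rangle\,u_l .$$
For each power of two $\theta\le K$, let $h_\theta$ be the part of this sum with $\theta\le l<2\theta$. There are at most $2\Lambda$ such layers. By (1),
$$|h_\theta|\le\sigma_\theta,\qquad h_\theta\in\mathcal F(\sigma_\theta\sqrt\theta).$$
The layers with $\sigma_\theta<\varepsilon$ have total operator norm below $\varepsilon$, and we discard them.

**Light layers.** Take $b_\theta=0$, and use $h_\theta$ as a component in Lemma 1 with localization radius $\sigma_\theta$. Its contribution to the entropy is $\lesssim\theta\sigma_\theta^3/\varepsilon^4=D_\theta$.

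**Heavy layers.** Write $g=g_\theta$. Approximate each function $\tilde\lambda_l\langle v_l,\phi(\cdot)\rangle\in\sigma_\theta\mathcal F$ on the sample to within $g/(2\sqrt\theta)$. Since the $u_l$ are orthonormal, this changes $h_\theta$ by at most $g/2$ in $|\cdot|$.

The approximating functions are bounded by 2. Replacing each $u_l$ by a point of a $g/(4\theta)$-net of the unit ball of $\mathbb R^K$ therefore costs at most another $g/2$.

We obtain a matrix $b_\theta$ with $|h_\theta-b_\theta|\le g$ and $|b_\theta|\le2$. It belongs to a fixed family of log-size at most
$$4V\theta^2\sigma_\theta^2/g^2+\theta K\log(12\theta/g)\lesssim D_\theta .$$
If $g=\varepsilon$, discard the residual $h_\theta-b_\theta$. Otherwise $g^3=\theta\varepsilon^4$, and we use the residual as a component in Lemma 1 with radius $g$. Its contribution is
$$\lesssim\theta\sigma_\theta^2g/\varepsilon^4=\theta^2\sigma_\theta^2/g^2\le D_\theta .$$

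Now fix all the matrices $b_\theta$, and apply Lemma 1 with $b_0=\sum_\theta b_\theta$, which satisfies $|b_0|\le4\Lambda$. Take the union of the resulting covers over all choices of the $b_\theta$. Its log-size is $\lesssim D(\varepsilon)$. The discarded terms have total size at most $(1+2\Lambda)\varepsilon$, so its radius is at most $(2+2\Lambda)\varepsilon\le3\Lambda\varepsilon$. ∎

### A.5. Proof of Theorem 3

Suppose we are given inputs $x_1,\dots,x_N$ and a predictor $h_\omega\in\mathcal H$ for each $\omega\in\{1,2\}^N$. For $y\in[K]$, define
$$A_y=\{\pi h_\omega(x_i):\ \omega\in\{1,2\}^N,\ i\le N,\ \pi(\omega_i)=y\}.$$
Call the system *$\gamma$-separated* if ${\rm dist}(A_1,A_2)\ge\gamma$. In that case, with $\gamma\le1$, set
$$\ell(a,y)=\min\{\gamma,\ {\rm dist}(a,A_y)\},$$
and set $\ell=0$ on labels that are not one-hot. This loss is 1-Lipschitz. It is symmetric because $\pi A_y=A_{\pi(y)}$. Properties 2 and 3 of the theorem follow from the definition and the triangle inequality. It remains to construct large separated systems.

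**Lemma 4 (Storing bits in unordered outputs).** Let $R,P,G,\nu$ be positive integers, and let $d=2^\nu$. Suppose that $G$ divides $R$, and that
$$8Gd\log(4PGd)\le R\le K-2.$$
Then there is a $\gamma$-separated system with $N\ge\max\{2,PGd/16\}$ and
$$\gamma=\frac c{\nu^2d^{1/4}\,\Gamma},\qquad\text{where}\quad\Gamma=G+\frac{\sqrt{1+P/R}}{\sigma_{\min\{P,R\}}}$$
and $c>0$ is universal.

**Proof.** Put $G'=\max\{1,\lfloor G/8\rfloor\}\ge G/16$. By (F5), there is a code from $\{1,2\}^{G'}$ into $\{\pm1\}^G$ with minimum distance at least $G/4$.

Let $M=(2\nu+4)(G+1)$. The inputs are indexed by $(i,z,e)\in[P]\times\{0,1\}^\nu\times[G']$:
$$x_{i,z,e}=\frac12\Big(1,\ \frac{M+e}{M+G},\ \frac{\mathbf e_i\otimes(z,1)}{\sqrt{\nu+1}}\Big),$$
where $\mathbf e_i$ is the $i$-th basis vector of $\mathbb R^P$. These inputs lie in the unit ball.

Fix a labeling $\omega$. Call $\omega(i,z,\cdot)\in\{1,2\}^{G'}$ the *message* at $(i,z)$. Let $\tau_{i,q}(z)$ be the $q$-th bit of its codeword.

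**First step: parities.** Split $[R]$ into $G$ equal groups, and let $q(k)\in[G]$ be the group of $k$. Independently for each $(k,i)$, draw a vector $v_{k,i}\in\{0,1\}^{\nu+1}$ as follows.

Expand $\tau=\tau_{i,q(k)}$ as $\tau(z)=\sum_v\hat\tau(v)(-1)^{\langle v,z\rangle}$. Draw $v\in\{0,1\}^\nu$ with probability $|\hat\tau(v)|/\|\hat\tau\|_1$, and append the bit $\mathbf 1\{\hat\tau(v)<0\}$. By Parseval's identity, $\|\hat\tau\|_1\le\sqrt d$. Hence
$$\tau(z)\,\mathbb E(-1)^{\langle v_{k,i},(z,1)\rangle}=1/\|\hat\tau\|_1\ge1/\sqrt d .$$
Hoeffding's inequality shows that, except with probability $PGd\,e^{-R/(8Gd)}\le1/4$,
$$\tau_{i,q}(z)\cdot\frac GR\sum_{k:\,q(k)=q}(-1)^{\langle v_{k,i},(z,1)\rangle}\ge\frac1{2\sqrt d}\qquad\text{for all }i,q,z.\tag{6}$$

Also draw independent uniform signs $\xi_{k,i}$. They leave parities unchanged, and they make the operator norm small. Indeed, the $R\times P(\nu+1)$ matrix $Z$ with blocks $\xi_{k,i}v_{k,i}^\top$ splits by columns into $\nu+1$ matrices of the type in (F6). With probability at least $1/2$,
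$$\|Z\|_{\rm op}^2\le C\nu(R+P).\tag{7}$$
Fix an outcome satisfying both (6) and (7).

**Second step: the predictor.** For a scale $\alpha>0$, define $h_\omega(x_{i,z,e})/\alpha$ as follows.

- Coordinates 1 and 2 are the *markers* $(M+e)\sqrt R$ and $-(M+e)\sqrt R$.
- For $k\in[R]$, coordinate $k+2$ is the integer $(2\nu+4)q(k)+\xi_{k,i}\langle v_{k,i},(z,1)\rangle$.
- The remaining coordinates are zero.

The entries of different groups lie in fixed disjoint windows inside $[1,M]$. The parity of coordinate $k+2$ is that of $\langle v_{k,i},(z,1)\rangle$.

This predictor is linear in $x$. Its matrix is the sum of $2\alpha\sqrt{\nu+1}\,Z$ and two rank-one matrices of norm at most $C\alpha\nu G\sqrt R$. The rank of $Z$ is at most $(\nu+1)\min\{P,R\}$. By (1) and (7),
$$\|W\|\le C\alpha\nu^2\sqrt R\,\Gamma .$$
Choose $\alpha$, independently of $\omega$, so that the right side equals one. Set $\gamma=\alpha\sqrt{R/(8\sqrt d)}$.

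**Third step: separation.** Let $a=h_\omega(x_{i,z,e})$ and $a'=h_{\omega'}(x_{i',z',e'})$. Let $y$ and $y'$ be the labels that $\omega$ and $\omega'$ assign to these inputs. Suppose that $\pi(y)=1$, $\pi'(y')=2$ and $\|\pi a-\pi'a'\|_2<\gamma$.

In units of $\alpha$, a marker differs by at least $\sqrt R>\gamma/\alpha$ from every nonmarker entry and from every other marker value. So $\pi a$ and $\pi'a'$ have equal markers in the same positions. In particular, $e=e'$.

Suppose the two messages differ. Then their codewords differ for at least $G/4$ groups. Consider the window of such a group, and the parity that is in the majority there for $a/\alpha$. By (6), $a/\alpha$ has at least $R/(2G\sqrt d)$ more entries of that parity in that window than $a'/\alpha$ has.

Summing over these groups, at least $R/(8\sqrt d)$ integer entries of $a/\alpha$ are matched to different integers. This gives $\|\pi a-\pi'a'\|_2\ge\gamma$, a contradiction.

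So the messages agree. Since $e=e'$, it follows that $y=y'$. Therefore
$$(\pi'a')_1=(\pi a)_1=a_y=a'_{y'}=(\pi'a')_2 .$$
This is impossible, because each marker occurs only once in $a'$. Hence ${\rm dist}(A_1,A_2)\ge\gamma$. ∎

**Proof of Theorem 3.** Let $L=\lceil16\Lambda\rceil$.

**Few outputs.** If $K<4L$, then $D(\varepsilon)\lesssim\varepsilon^{-2}$. Take $N=\lceil\varepsilon^{-2}\rceil+1$ orthonormal inputs. Put
$$h_\omega(x_i)=\pm(1,-1,0,\dots,0)/\sqrt{2N},$$
with the positive entry in position $\omega_i$. The matrix has rank one and norm one. The system is $1/\sqrt{2N}$-separated, which suffices.

**Many outputs.** Let $K\ge4L$. Suppose that $g\in[\varepsilon,1]$ and positive integers $R_0\le K$ and $P\le nK$ satisfy
$$\sqrt{1+P/R_0}\,\big/\,\sigma_{\min\{P,R_0\}}\le\sqrt2/g .\tag{8}$$
Put $m=\min\{R_0,g^3/\varepsilon^4\}\ge1$. We claim that there is a separated system with $N\gtrsim Pm$ and $\gamma\gtrsim\varepsilon$. Set
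$$K_0=\Big\lfloor\frac{K-2}{2L}\Big\rfloor,\qquad m'=\lfloor\min\{m,K_0\}\rfloor,\qquad G=\min\{m',\lfloor1/g\rfloor\}.$$
Let $d$ be the power of two in $(m'/G,\,2m'/G]$. Let $R$ be the largest multiple of $G$ not exceeding $2L\min\{R_0,K_0\}$.

Then $d\ge2$ and $LGd\le R\le K-2$. Also $4PGd\le4nK^2\le e^{2\Lambda}$, so Lemma 4 applies. It gives $N\gtrsim Pm$, since $Gd>m'\gtrsim m$.

We have $R\approx R_0$, so (1) and (8) give $\Gamma\lesssim1/g$. Moreover, $\nu\lesssim1$ and $d\le\max\{2,4mg\}\le4g^4/\varepsilon^4$. Hence $\gamma\gtrsim\varepsilon$, which proves the claim.

Let $\theta$ attain the maximum in Definition 3. We use two choices of parameters, both satisfying (8).

- Take $g=\sigma_\theta$, $R_0=K$ and $P=\theta$. This gives $N\gtrsim\theta\min\{K,\sigma_\theta^3/\varepsilon^4\}$.
- If $\theta$ is heavy, take $g=g_\theta$, $R_0=\theta$ and $P=\lfloor\theta\sigma_\theta^2/g_\theta^2\rfloor\ge\theta$. Here $m=\theta$, so $N\gtrsim\theta^2\sigma_\theta^2/g_\theta^2$.

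By (5), one of these choices gives $N\gtrsim D(\varepsilon)$. ∎

### A.6. Proof of Theorem 4

Let $r$ and $r_0$ be the two suprema in the theorem. Since $D(n^{-1/2})\ge n$, both are at least $n^{-1/2}$, and both may be restricted to $\varepsilon\ge n^{-1/2}$.

**Agnostic upper bound.** For $\varepsilon>r$, the definition of $r$ gives $D(\varepsilon)\le nr^2/\varepsilon^2$. Theorem 2, (2) and (F2) show that ERM has expected excess risk $\lesssim r$.

**Realizable upper bound.** For $\varepsilon\in(r_0,1]$, we have $D(\varepsilon)/n\le r_0/\varepsilon$. Put $\tau=9\Lambda\varepsilon$.

Suppose the loss class shatters $k\le2n$ points at margin $\tau$. By (F5), it contains $e^{k/8}$ functions at mutual empirical $L_2$ distance at least $\tau$ on those points. Theorem 2 gives $k\lesssim D(\varepsilon)$. By (F3), the loss class satisfies $\log\mathcal N_\infty(4\tau)\lesssim D(\varepsilon)$ on any $2n$ points.

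An empirical minimizer $\hat h$ has zero training loss. Apply (F4) with failure probability $1/n$. For a fresh example, and averaging over the training sample,
$$\Pr\big(\ell(\hat h(x),y)>72\Lambda\varepsilon\big)\lesssim D(\varepsilon)/n\le r_0/\varepsilon .$$
Integrating this tail gives
$$\mathbb E\,\mathcal E(\hat h)\lesssim r_0+\int_{r_0}^1\frac{r_0}\varepsilon\,d\varepsilon\lesssim r_0 .$$

**Lower bounds.** Fix $\varepsilon\in[n^{-1/2},1]$, and take the inputs and loss of Theorem 3. We use only the labels 1 and 2.

Convert a prediction $a$ into a random guess that equals 2 with probability $\ell(a,1)/\gamma$, and 1 otherwise. By property 3, its error probability against either label $y$ is at most $\ell(a,y)/\gamma$. On the other hand, $\ell(h_\omega(x_i),y)\le\gamma\mathbf 1\{y\ne\omega_i\}$. So the excess risk of any learner is at least $\gamma$ times the excess classification error of its guess over that of $\omega$.

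Draw $\omega$ uniformly. In both constructions below the marginal does not depend on $\omega$, so unlabeled data carry no information about it.

*Agnostic case.* Use the uniform marginal. Let $y=\omega_i$ at $x_i$ with probability $(1+\beta)/2$, where $\beta=\frac14\min\{1,\sqrt{N/n}\}$. Changing one coordinate of $\omega$ changes the law of the labeled sample by Kullback–Leibler divergence at most $4\beta^2n/N\le1/4$. By Pinsker's inequality, each $\omega_i$ is guessed incorrectly with probability at least $1/4$. Thus
$$\mathfrak M(n,u)\ge\gamma\beta/4\gtrsim\varepsilon\min\{1,\sqrt{D(\varepsilon)/n}\}.$$

*Realizable case.* Give mass $1/(2n)$ to each of the first $\min\{N-1,n\}$ inputs, and the remaining mass to $x_N$. Label the inputs by $\omega$. Each input of mass $1/(2n)$ is absent from the labeled sample with probability at least $1/2$. Its label is then guessed incorrectly with probability $1/2$. Thus
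$$\mathfrak M_0(n,u)\ge\frac{\gamma\min\{N-1,n\}}{8n}\gtrsim\varepsilon\min\{1,D(\varepsilon)/n\}.$$

Taking suprema over $\varepsilon$ completes the proof. ∎

### A.7. Proof of Corollary 1

**Trace norm.** Here $\theta\le\min\{K,1/\varepsilon\}$, and the $\theta$-th term of $D$ is $\min\{\theta^{-2}\varepsilon^{-4},\theta K+\varepsilon^{-2}\}$. Since $\min\{\theta^{-2}\varepsilon^{-4},\theta K\}\le K^{2/3}\varepsilon^{-4/3}$, we obtain the upper bound in
$$D(\varepsilon)\approx\min\{\varepsilon^{-4},K^{2/3}\varepsilon^{-4/3}\}+\varepsilon^{-2}.$$
For the lower bound, take $\theta=\lfloor(K\varepsilon^4)^{-1/3}\rfloor$ when $\varepsilon^{-1}\le K\le\varepsilon^{-4}$, and $\theta=1$ otherwise.

It follows that $D(\varepsilon)\lesssim\min\{\varepsilon^{-4},\sqrt K\varepsilon^{-2}\}$, with matching order at $\varepsilon=\min\{K,n\}^{-1/4}$. This gives $\mathfrak M$. The displayed expression multiplied by $\varepsilon$ is nonincreasing, so $\mathfrak M_0$ is found by setting that expression equal to $n$.

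**Frobenius norm.** The $\theta$-th term is
$$\min\big\{\theta^{-1/2}\varepsilon^{-4},\ \theta K+\min\{\theta\varepsilon^{-2},\theta^{1/3}\varepsilon^{-8/3}\}\big\},\qquad\theta\le\min\{K,\varepsilon^{-2}\}.$$
We have $\min\{\theta^{-1/2}\varepsilon^{-4},\theta K\}\le K^{1/3}\varepsilon^{-8/3}$ and $\theta K\le K\varepsilon^{-2}$. Hence $D\le2\Psi$, with $\Psi$ as in Appendix A.3.

For the reverse bound, take $\theta=1$ if $K\ge\varepsilon^{-4}$, and $\theta=\lfloor\min\{K,(K\varepsilon^4)^{-2/3}\}\rfloor$ otherwise. Thus $D\approx\Psi$. Since $\varepsilon^2\Psi(\varepsilon)$ is nonincreasing, both rates are given by the solution of $\Psi(\varepsilon)=n$.

**Operator norm.** The maximum is attained at $\theta=K$, and $D\approx K\Psi$. The Frobenius computation applies with $n/K$ in place of $n$, and the result is truncated at one.

**Schatten norms.** Let $\kappa=\max\{4,p+1\}$. Then
$$D(\varepsilon)\le\varepsilon^{-4}\max_{\theta\le\varepsilon^{-p}}\theta^{1-3/p}\le\varepsilon^{-\kappa}.$$
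At $\varepsilon=n^{-1/\kappa}$, the condition $K\ge n$ implies $K\ge\varepsilon^{-\max\{4,p\}}$. The bound is then attained within a factor of two, by $\theta=1$ if $p\le3$ and by $\theta=\lfloor\varepsilon^{-p}\rfloor$ if $p>3$. Both rates are therefore $\approx n^{-1/\kappa}$. ∎
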